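\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\cO}{\mathcal O}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}
\newcommand{\dL}{\,\mathrm dL}
\newcommand{\plog}{\prec_{\log}}

\begin{document}

\title[Extremal representations and sharp spectral bounds]{Extremal representations with arbitrary weights and sharp spectral bounds in multivariate prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Frank, Klotz and Lasarow expressed the infimum of $\tr(A\Delta A^*)$ over a unitarily invariant set by the eigenvalues of $\Delta$. In prediction theory $\Delta$ is the error matrix, which is usually unknown. For one-step prediction from the whole past we replace it by the spectral density. The error matrices compatible with given eigenvalue functions of the density turn out to be exactly those whose eigenvalues are log-majorized by the geometric means of these functions. This gives a best possible lower bound of Helson--Lowdenslager type for every non-empty set of matrices, and the exact interval of values for the unit sphere of every unitarily invariant norm. In dimension at least two, for non-empty observation sets and matrix sets bounded away from zero, the eigenvalues of the density determine the error only in the cases of the Helson--Lowdenslager and Kolmogorov formulas. For invertible $\Delta$ we also evaluate the infimum on weighted Schatten spheres for all non-negative weights and all real exponents.
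\end{abstract}

\maketitle

\section{Introduction}

This paper starts from the prediction formula of H.~Helson and D.~Lowdenslager \cite{HL} and its recent extension by M.~Frank, L.~Klotz and A.~Lasarow \cite{FKL}. The former concerns a single set of matrices and is stated in terms of the spectral density. The latter covers many sets, but is stated in terms of the prediction error matrix. We look for a result that covers all sets and refers to the density alone.

Let $\cM$ be the set of complex $n\times n$ matrices and $\cM^\geq$ the cone of non-negative Hermitian ones. Singular values $\sigma_j$ and eigenvalues $\lambda_j$ are numbered decreasingly. Let $M$ be a finite $\cM^\geq$-valued Borel measure on $[0,2\pi)$, and let $W$ be the density of its absolutely continuous part with respect to normalized Lebesgue measure $L$. For non-empty sets $\cO\subseteq\mathbb Z\setminus\{0\}$ and $\cA\subseteq\cM$, Problem (HL) of \cite{FKL} asks for
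\[
 d(\cO;\cA;M)=\inf_{A,P}\ \tr\int (A-P)\,\mathrm dM\,(A-P)^* ,
\]
where $A\in\cA$ and $P$ runs through the finite sums $\sum_{s\in\cO}A_se^{is\theta}$, $A_s\in\cM$. If $\Delta=\Delta(\cO;M)$ is the prediction error matrix, this number equals
\[
 \iota(\Delta;\cA)=\inf\{\tr(A\Delta A^*):A\in\cA\},
\]
see \cite[Section 6]{FKL}. For an integrable function $v\geq0$ put $G(v)=\exp\int\log v\dL$, with $\exp(-\infty)=0$.

\begin{thm}[{\cite[Thm.~8]{HL}, \cite[7.10]{WM}}]\label{HL}
For every $M$ one has $\det\Delta(-\mathbb N;M)=G(\det W)$. Equivalently, $d(-\mathbb N;\cA;M)=n\,G(\det W)^{1/n}$ for $\cA=\{A:\det A=1\}$.
\end{thm}

A set $\cA$ is called weakly unitarily invariant if $\cA U=\cA$ for all unitary $U$, or $U^*\cA U=\cA$ for all unitary $U$.

\begin{thm}[{\cite[Prop.~3.1, Thm.~3.2, Cor.~3.5]{FKL}}]\label{FKL}
If $\cA$ is weakly unitarily invariant, then $\iota(\,\cdot\,;\cA)$ is continuous on $\cM^\geq$ and
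\[
 \iota(\Delta;\cA)=\inf_{A\in\cA}\sum_{j=1}^n\lambda_{n-j+1}(\Delta)\,\sigma_j(A)^2 .
\]
\end{thm}

In \cite{FKL} this infimum is evaluated on the spheres $\sum t_j\sigma_j^p=1$ and $\prod\sigma_j^{t_j}=1$ for decreasing weights $t_j$ and in some further special cases. Its use in prediction requires the eigenvalues of $\Delta$, of which Theorem \ref{HL} supplies only the product. We remove the condition on the weights and, for $\cO=-\mathbb N$, the need to know $\Delta$.

Fix integrable functions $w_1\geq\dots\geq w_n\geq0$ and put $\gamma_j=G(w_j)$. Let $\mathfrak M(w)$ consist of all $M$ for which $W(\theta)$ has the eigenvalues $w_j(\theta)$ almost everywhere. Our main result (Theorems \ref{range} and \ref{main}) says that $\Delta\in\cM^\geq$ equals $\Delta(-\mathbb N;M)$ for some $M\in\mathfrak M(w)$ if and only if
\begin{equation}\label{logmaj}
 \lambda_1\cdots\lambda_k\leq\gamma_1\cdots\gamma_k\quad(k<n),\qquad \lambda_1\cdots\lambda_n=\gamma_1\cdots\gamma_n ,
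\end{equation}
and that for every non-empty set $\cA$, invariant or not,
\begin{equation}\label{mainf}
 \inf_{M\in\mathfrak M(w)}d(-\mathbb N;\cA;M)=\inf_{A\in\cA}\Lambda\bigl(\gamma_n\sigma_1(A)^2,\dots,\gamma_1\sigma_n(A)^2\bigr).
\end{equation}
Here
\begin{equation}\label{Lambda}
 \Lambda(a)=\max\Bigl\{\prod_{t_j>0}(a_j/t_j)^{t_j}:\ t_1\geq\dots\geq t_n\geq0,\ \sum_jt_j=1\Bigr\},\quad a\in[0,\infty)^n .
\end{equation}
No assumption on the rank of $W$ or on the integrability of $\log w_j$ is made. For $\cA=\{A:\det A=1\}$ the right-hand side of \eqref{mainf} is $n(\gamma_1\cdots\gamma_n)^{1/n}$, the value in Theorem \ref{HL}. That theorem is used in our proof.

Section 2 collects tools. Section 3 solves the extremal problem behind Theorem \ref{FKL} when only \eqref{logmaj} is known about $\Delta$. Section 4 treats invertible $\Delta$ and spheres with arbitrary non-negative weights and real exponents $p$, with all minimizers for $p<2$. Section 5 evaluates the right-hand side of \eqref{mainf} in the main examples. It also answers a question of \cite{FKL} on superadditivity for increasing weights, and thereby completely for $n=2$. Section 6 contains the prediction theorems. There we also show that bounds are all one can expect in general: if $n\geq2$ and $0\notin\overline{\cA}$, then the eigenvalues of $W$ determine $d(\cO;\cA;M)$ only in the cases of Theorem \ref{HL}, its time reversal, and Kolmogorov's interpolation formula (Theorem \ref{rigid}).

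Besides \cite{FKL}, the following work is closest to ours.
\begin{itemize}
\item The description \eqref{logmaj} has the form of the Weyl--Horn theorem \cite{Ho}. An analogous log-majorization for the Cartan barycenter appears in \cite{HiL}.
\item The means $\gamma_j$ occur in work of T.~Szabados \cite{Sz} on densities with smooth eigenvalues and eigenvectors in $H^\infty$.
\item Level sequences are due to I.~Halperin \cite{Ha} and are the isotonic regressions of \cite{BBBB}. The scalar steps in Section 4 are instances of this classical technique and, for $p\geq2$, of known inequalities for monotone functions, cf.~\cite{Ma}.
\item Problems like the one in Lemma \ref{lamlem} are familiar from transceiver design, cf.~\cite{JHL}. The passage from Szeg\H o's formula to Jensen's inequality at the end of Section 6 is a standard idea from function algebras.
\end{itemize}

\section{Preliminaries and level sequences}

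The words increasing and decreasing are meant in the weak sense. Let $\cU$ be the unitary group and $\cD$ the set of decreasing vectors in $[0,\infty)^n$. We write $\mu_j=\lambda_{n-j+1}$ for the eigenvalues of $\Delta\in\cM^\geq$ in increasing order, and $\cU_\Delta=\{U\in\cU:\Delta=U\diag(\mu)U^*\}$. As in \cite{FKL}, an attained infimum $\iota$ is denoted by $m$, and $\cS_\phi=\{A:\phi(A)=1\}$. For $\lambda,\gamma\in\cD$ the relation \eqref{logmaj} is abbreviated by $\lambda\plog\gamma$.

We use the following standard facts, cf.~\cite{Bh,MOA}. First,
\begin{equation}\label{vN}
 \sum_j\mu_j\sigma_j(A)^2\leq\tr(A\Delta A^*)\leq\sum_j\lambda_j\sigma_j(A)^2 ,
\end{equation}
with equality on the left if and only if $A=V\diag(\sigma(A))U^*$ for some $V\in\cU$ and $U\in\cU_\Delta$, cf.~\cite[Thm.~3.2]{FKL}. Secondly, Horn's inequality states that
\begin{equation}\label{horn}
 \sigma(AB)\plog\bigl(\sigma_j(A)\sigma_j(B)\bigr)_j .
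\end{equation}
Thirdly, $\lambda\plog\gamma$ implies $\sum_{j\leq k}\lambda_j\leq\sum_{j\leq k}\gamma_j$ for all $k$. Finally, if $\gamma_n>0$, then $\lambda\plog\gamma$ holds if and only if $\log\lambda$ is a convex combination of permutations of $\log\gamma$ (Rado's theorem). Functions of vectors are taken coordinatewise.

Let $a\in\mathbb R^n$ and $c\in(0,\infty)^n$. Consider the least concave majorant of the points $(\sum_{j\leq k}c_j,\sum_{j\leq k}a_j)$, $k=0,\dots,n$, and let $\kappa_j$ be its slope between the abscissas with $k=j-1$ and $k=j$. We call $\kappa$ the \emph{level sequence of $a$ relative to $c$}. If $c$ is not mentioned, then $c=(1,\dots,1)$. Explicitly, cf.~\cite[Ch.~1]{BBBB},
\[
 \kappa_j=\min_{i\leq j}\ \max_{k\geq j}\ \frac{a_i+\dots+a_k}{c_i+\dots+c_k}.
\]
The maximal intervals of indices on which $\kappa$ is constant are its \emph{blocks}.

\begin{lem}\label{level}
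The level sequence is decreasing and has the following properties.
\begin{itemize}
\item[(i)] $\sum_{j\leq k}a_j\leq\sum_{j\leq k}\kappa_jc_j$ for all $k$, with equality if $k$ ends a block.
\item[(ii)] $\sum_ja_jy_j\leq\sum_j\kappa_jc_jy_j$ for decreasing $y\in\mathbb R^n$. The two sums are equal for every $y$ that is constant on each block.
\item[(iii)] $a_i\leq\kappa_ic_i$ if $i$ begins a block, and $a_k\geq\kappa_kc_k$ if $k$ ends a block.
\end{itemize}
\end{lem}

\begin{proof}
The majorant is concave and passes through the given points at its ends and wherever its slope changes. This proves monotonicity and (i). Summation by parts gives (ii), and subtracting consecutive instances of (i) gives (iii).
\end{proof}

\section{Unitary invariance and logarithmic majorization}

For $\gamma\in\cD$ put $g_j=\gamma_{n-j+1}$, $\bar\gamma=(\gamma_1\cdots\gamma_n)^{1/n}$ and
\[
 \cK(\gamma)=\{\Delta\in\cM^\geq:\lambda(\Delta)\plog\gamma\}.
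\]
This set is compact. It is also connected. Indeed, for $\gamma_n>0$ it contains the path $\bar\gamma^{1-s}\Delta^s$, $0\leq s\leq1$, together with $\Delta$, and for $\gamma_n=0$ it contains the path $s\Delta$. Every $\Delta\in\cK(\gamma)$ satisfies
\begin{equation}\label{low}
 \mu_1\cdots\mu_k\geq g_1\cdots g_k,\qquad k=1,\dots,n .
\end{equation}

\begin{thm}\label{orbit}
Let $\gamma\in\cD$, and let $A\in\cM$ have the singular values $\sigma_j$. Then
\[
 \{\tr(A\Delta A^*):\Delta\in\cK(\gamma)\}=\Bigl[\Lambda(g_1\sigma_1^2,\dots,g_n\sigma_n^2),\ \sum_j\gamma_j\sigma_j^2\Bigr].
\]
\end{thm}

The proof rests on a lemma which also computes the maximum \eqref{Lambda}.

\begin{lem}\label{lamlem}
Let $\gamma,x\in\cD$ and $a_j=g_jx_j$.
\begin{itemize}
\item[(i)] If $\mu\in[0,\infty)^n$, ordered or not, satisfies \eqref{low}, then $\sum_j\mu_jx_j\geq\Lambda(a)$.
\item[(ii)] Equality holds for some increasing $\mu$ with $\diag(\mu)\in\cK(\gamma)$. If all $a_j$ are positive and $\log b$ is the level sequence of $\log a$, one can take $\mu_j=b_j/x_j$, so that $\Lambda(a)=\sum_jb_j$.
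\end{itemize}
\end{lem}

\begin{proof}
(i) Let $t$ be as in \eqref{Lambda}, $t_{n+1}=0$ and $0^0=1$. By \eqref{low},
\begin{equation}\label{abel}
 \prod_j\mu_j^{t_j}=\prod_k(\mu_1\cdots\mu_k)^{t_k-t_{k+1}}\geq\prod_jg_j^{t_j}.
\end{equation}
The inequality of the weighted arithmetic and geometric means now yields
\[
 \sum_j\mu_jx_j\geq\prod_{t_j>0}(\mu_jx_j/t_j)^{t_j}\geq\prod_{t_j>0}(a_j/t_j)^{t_j}.
\]

(ii) If $a_1=0$, then $\Lambda(a)=0$. In this case take $\mu=0$ if $g_1=0$, and $\mu=g$ otherwise. Let $a_1>0$, and let $q$ be the number of positive $x_j$. Let $(\log b_j)_{j\leq q}$ be the level sequence of $(\log a_j)_{j\leq q}$. Put $\mu_j=b_j/x_j$ for $j\leq q$ and $\mu_j=g_j$ for $j>q$. Lemma \ref{level}(i) gives \eqref{low}, with equality for $k=n$.

Within a block $\mu$ increases, because $x$ decreases. If $k<n$ ends a block, then $\mu_k\leq g_k\leq g_{k+1}\leq\mu_{k+1}$ by Lemma \ref{level}(iii). Hence $\mu$ is increasing and $\diag(\mu)\in\cK(\gamma)$.

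Put $S=\sum_{j\leq q}b_j$, $t_j=b_j/S$ for $j\leq q$ and $t_j=0$ for $j>q$. This vector is decreasing and constant on the blocks. By Lemma \ref{level}(ii),
\[
 \prod_{j\leq q}(a_j/t_j)^{t_j}=\prod_{j\leq q}(b_j/t_j)^{t_j}=S=\sum_j\mu_jx_j .
\]
Together with (i) this proves the assertion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{orbit}]
The lower bound follows from \eqref{vN} and Lemma \ref{lamlem}(i) with $x_j=\sigma_j^2$. The upper bound follows from \eqref{vN}, the inequalities $\sum_{j\leq k}\lambda_j\leq\sum_{j\leq k}\gamma_j$ and summation by parts. If $A=V\diag(\sigma)U^*$ with $U,V\in\cU$, the bounds are attained at $U\diag(\mu)U^*$, with $\mu$ from Lemma \ref{lamlem}(ii), and at $U\diag(\gamma)U^*$. All intermediate values occur since $\cK(\gamma)$ is connected.
\end{proof}

\begin{cor}\label{ell}
For $\gamma\in\cD$ and every non-empty $\cA\subseteq\cM$,
\[
 \ell(\gamma;\cA):=\inf_{\Delta\in\cK(\gamma)}\iota(\Delta;\cA)=\inf_{A\in\cA}\Lambda\bigl(g_1\sigma_1(A)^2,\dots,g_n\sigma_n(A)^2\bigr).
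\]
If $\gamma_n>0$, or if $\cA$ is weakly unitarily invariant, then $\iota(\,\cdot\,;\cA)$ maps $\cK(\gamma)$ onto a compact interval.
\end{cor}

\begin{proof}
For the formula, interchange the two infima. Under either additional hypothesis $\iota(\,\cdot\,;\cA)$ is continuous on $\cK(\gamma)$. In the first case this holds because it is concave on the open cone of positive definite matrices, and in the second case by Theorem \ref{FKL}.
\end{proof}

\section{Spheres with arbitrary weights}

Let $t\in[0,\infty)^n$ with $\sum_jt_j=1$, and let $p\in\mathbb R$. The weighted power mean of $x\in[0,\infty)^n$ is
\[
 [x]_{t,p}=\Bigl(\sum_{t_j>0}t_jx_j^p\Bigr)^{1/p}\quad(p\neq0),\qquad [x]_{t,0}=\prod_{t_j>0}x_j^{t_j}.
\]
For $p<0$ it is read as $0$ if $x_j=0<t_j$ for some $j$. Put $\phi_{t,p}(A)=[\sigma(A)]_{t,p}$, and let $\cS_{t,p}$ be the corresponding sphere. The normalization of $t$ only rescales the sphere. No order of the weights is assumed.

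\begin{thm}\label{weights}
Let $\Delta\in\cM^\geq$ be invertible.
\begin{itemize}
\item[(i)] Let $p<2$, and let $\kappa$ be the level sequence of $t$ relative to $\mu$. Then
\[
 m:=m(\Delta;\cS_{t,p})=1/[\kappa]_{t,\,p/(2-p)} .
\]
The minimizers are exactly the matrices
\[
 V\diag\bigl((m\kappa_1)^{1/(2-p)},\dots,(m\kappa_n)^{1/(2-p)}\bigr)U^*,\qquad V\in\cU,\ U\in\cU_\Delta .
\]
\item[(ii)] Let $p\geq2$ and $T_k=t_1+\dots+t_k$. Then
\[
 m(\Delta;\cS_{t,p})=\min_{T_k>0}\,(\mu_1+\dots+\mu_k)\,T_k^{-2/p}.
\]
\end{itemize}
\end{thm}

\begin{proof}
By \eqref{vN} and its equality case we must minimize $\sum_j\mu_jx_j$ over all $x\in\cD$ with $[x]_{t,p/2}=1$. In both parts let $m$ denote the asserted value.

(i) Let $r$ be the last index with $t_r>0$. The concave majorant reaches its largest value $1$ first at the $r$-th point. So $\kappa_j>0$ exactly for $j\leq r$, the index $r$ ends a block, and Lemma \ref{level}(ii) applies to the first $r$ coordinates.

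Put $f(y)=(2/p)(y^{p/2}-1)$ if $p\neq0$, and $f(y)=\log y$ if $p=0$. This function is increasing and strictly concave. For feasible $x$ the numbers $f(x_1),\dots,f(x_r)$ are finite, and the constraint reads $\sum_{j\leq r}t_jf(x_j)=0$.

Let $x_j^0=(m\kappa_j)^{2/(2-p)}$. This vector is decreasing and constant on the blocks, and it is feasible by the definition of $m$. Moreover,
\[
 \sum_j\mu_jx_j^0=m\sum_{j\leq r}\kappa_j\mu_j(m\kappa_j)^{p/(2-p)}=m\sum_{j\leq r}t_j(m\kappa_j)^{p/(2-p)}=m .
\]
For $j\leq r$ we have $f'(x_j^0)=(m\kappa_j)^{-1}$. Hence Lemma \ref{level}(ii) and concavity give, for every feasible $x$,
\[
 0\leq\sum_{j\leq r}\kappa_j\mu_jf(x_j)\leq\sum_{j\leq r}\kappa_j\mu_jf(x_j^0)+\frac1m\sum_{j\leq r}\mu_j(x_j-x_j^0).
\]
The first sum on the right equals $\sum_{j\leq r}t_jf(x_j^0)=0$. Thus $\sum_j\mu_jx_j\geq m$. Equality forces $x_j=0$ for $j>r$ and, by strict concavity, $x_j=x_j^0$ for $j\leq r$.

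(ii) Let $\chi_k$ be the indicator vector of $\{1,\dots,k\}$. A feasible $x$ has the form $\sum_kc_k\chi_k$ with $c_k\geq0$. Minkowski's inequality gives
\[
 1=[x]_{t,p/2}\leq\sum_kc_kT_k^{2/p}\leq\frac1m\sum_kc_k(\mu_1+\dots+\mu_k)=\frac1m\sum_j\mu_jx_j .
\]
Equality holds for $x=T_k^{-2/p}\chi_k$ with a minimizing index $k$.
\end{proof}

\begin{rmk}
If $t$ is decreasing, then $\kappa_j=t_j/\mu_j$, and one recovers the values for invertible $\Delta$ in \cite[Props.~4.2, 5.1(ii), 5.7(ii)]{FKL}. For $p<2$ the case distinctions in \cite[Ex.~4.5, Rem.~5.3]{FKL} correspond to the possible systems of blocks. For singular $\Delta$, Theorem \ref{FKL} gives $\iota(\Delta;\cS_{t,p})=\lim_{\varepsilon\downarrow0}m(\Delta+\varepsilon I;\cS_{t,p})$.
\end{rmk}

\section{Explicit bounds and a related inequality}

For a large class of spheres both ends of the interval in Corollary \ref{ell} can be located.

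\begin{pro}\label{mono}
Let $\phi\neq0$ be a continuous, non-negative and positively homogeneous function of the singular values. Assume that $\phi(A)\leq\phi(B)$ whenever $A,B$ are invertible and $\sigma(A)\plog\sigma(B)$. Then for every $\gamma\in\cD$ the function $\iota(\,\cdot\,;\cS_\phi)$ maps $\cK(\gamma)$ onto
\begin{equation}\label{interval}
 \bigl[\,\iota(\diag(\gamma);\cS_\phi),\ \bar\gamma\,\iota(I;\cS_\phi)\,\bigr].
\end{equation}
\end{pro}

\begin{proof}
Let $\Delta$ be invertible. Substituting $B=A\Delta^{1/2}$ we see that $\iota(\Delta;\cS_\phi)^{-1/2}$ is the supremum of $\phi(B\Delta^{-1/2})$ over $\tr(BB^*)=1$. By continuity invertible $B$ suffice. The hypothesis and \eqref{horn} therefore give
\[
 \iota(\Delta;\cS_\phi)^{-1/2}=\sup\Bigl\{\phi\bigl(\diag(y_j\mu_j^{-1/2})\bigr):y\in\cD,\ y_n>0,\ \sum_jy_j^2=1\Bigr\}.
\]
If $\lambda(\Delta)\plog\lambda(\Delta')$, then $(y_j\mu_j^{-1/2})_j\plog(y_j(\mu_j')^{-1/2})_j$, and hence $\iota(\Delta;\cS_\phi)\geq\iota(\Delta';\cS_\phi)$. For $\gamma_n>0$ apply this to $(\bar\gamma,\dots,\bar\gamma)\plog\lambda(\Delta)\plog\gamma$ and use Corollary \ref{ell}. The inequality $\iota(\Delta;\cS_\phi)\leq(\det\Delta)^{1/n}\iota(I;\cS_\phi)$ so obtained extends to singular $\Delta$ by Theorem \ref{FKL}. Thus for $\gamma_n=0$ all values in question vanish.
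\end{proof}

The facts listed in Section 2 show that the hypothesis holds for $\phi_{t,p}$ with decreasing $t$ and $p\geq0$. By Ky Fan's dominance theorem it holds for all unitarily invariant norms. It also holds for $E_r(\sigma_1^2,\dots,\sigma_n^2)^{1/(2r)}$, because the elementary symmetric polynomial $E_r$ is a symmetric convex function of the logarithms of its arguments.

For unordered weights or negative exponents the left end need not be attained at $\diag(\gamma)$, but it can still be computed. Given a partition $\cJ$ of $\{1,\dots,n\}$ into intervals and a positive vector $y$, let $y^\cJ$ arise from $y$ by replacing the entries on each interval by their geometric mean. If $y$ is increasing and $\diag(y)\in\cK(\gamma)$, the same is true of $y^\cJ$ by Rado's theorem.

\begin{pro}\label{left}
Let $\gamma_n>0$. Let $t$ have positive entries with sum $1$, and let $\hat t$ be its level sequence.
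\begin{itemize}
\item[(i)] $\ell(\gamma;\cS_{t,0})=\prod_j(g_j/\hat t_j)^{\hat t_j}$.
\item[(ii)] If $p<0$ and $\alpha=p/(p-2)$, then $\ell(\gamma;\cS_{t,p})=\Lambda(g_1^\alpha\hat t_1^{1-\alpha},\dots,g_n^\alpha\hat t_n^{1-\alpha})^{1/\alpha}$.
\item[(iii)] If $p>0$, then $\ell(\gamma;\cS_{t,p})=\min_\cJ m(\diag(g^\cJ);\cS_{t,p})$, where the finitely many values on the right are given by Theorem \ref{weights}.
\end{itemize}
\end{pro}

\begin{proof}
Let $p\leq0$. Lemma \ref{level}(ii), applied to $y_j=f(\sigma_j^2)$ with $f$ from the proof of Theorem \ref{weights}, gives $\phi_{t,p}\leq\phi_{\hat t,p}$. Therefore
\begin{equation}\label{hat}
 m(\Delta;\cS_{t,p})\geq m(\Delta;\cS_{\hat t,p}),\qquad\Delta\in\cK(\gamma).
\end{equation}
As $\hat t$ is decreasing, its level sequence relative to $\mu$ is $(\hat t_j/\mu_j)_j$. If $\mu$ is constant on the blocks of $\hat t$, then so are the singular values of the minimizers on the right of \eqref{hat}. These minimizers then lie in $\cS_{t,p}$, and \eqref{hat} is an equality.

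(i) The right-hand side of \eqref{hat} is $\prod_j(\mu_j/\hat t_j)^{\hat t_j}$. By \eqref{abel} it is at least the asserted value. Both estimates are equalities for $\mu=g^\cJ$, where $\cJ$ consists of the blocks of $\hat t$.

(ii) The right-hand side of \eqref{hat} is $(\sum_j\mu_j^\alpha x_j)^{1/\alpha}$, where $x=\hat t^{1-\alpha}\in\cD$. Put $a_j=g_j^\alpha x_j$. Lemma \ref{lamlem}, applied to $\gamma^\alpha$, shows that its minimum over $\cK(\gamma)$ is $\Lambda(a)^{1/\alpha}$, attained at $\mu_j^\alpha=b_j/x_j$. If $b_k>b_{k+1}$, then $a_k>a_{k+1}$ by Lemma \ref{level}(iii), and so $\hat t_k>\hat t_{k+1}$. Hence this $\mu$ is constant on the blocks of $\hat t$, and \eqref{hat} is an equality for it.

(iii) Put $\ell=\ell(\gamma;\cS_{t,p})$. Since $\diag(g^\cJ)\in\cK(\gamma)$, the right-hand side is at least $\ell$. By Corollary \ref{ell} and Theorem \ref{weights} there are an increasing $\mu$ with $\diag(\mu)\in\cK(\gamma)$ and an $x\in\cD$ such that $[x]_{t,p/2}=1$ and $\sum_j\mu_jx_j=\ell$. In particular $\ell>0$. Lemma \ref{lamlem}(i), Corollary \ref{ell} and homogeneity give
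\begin{equation}\label{relax}
 \sum_j\mu_j'x_j'\geq\ell\,[x']_{t,p/2}\quad\text{if $x'\in\cD$ and $\mu'$ satisfies \eqref{low}.}
\end{equation}
Let $\cJ$ consist of the maximal intervals on which $x$ is constant, and put $\nu=\mu^\cJ$. Then $\sum_j\nu_jx_j\leq\ell$. The numbers $s_k=\sum_{j\leq k}\log(\nu_j/g_j)$ are non-negative, and $s_0=s_n=0$. For each $J\in\cJ$ they form a concave sequence on $\min J-1\leq k\leq\max J$.

Suppose that $s_k>0$ at the last index $k$ of some $J\in\cJ$, and let $J'$ be the next interval. By concavity $s_i>0$ for $\min J\leq i<\max J'$. Put $h_j=1/|J|$ on $J$, $h_j=-1/|J'|$ on $J'$ and $h_j=0$ elsewhere. For small $|\varepsilon|$ the vectors $\mu_j'=\nu_je^{\varepsilon h_j}$ and $x_j'=x_je^{-\varepsilon h_j}$ are admissible in \eqref{relax}. Hence
\[
 \sum_jt_jx_j^{p/2}e^{-\varepsilon ph_j/2}\leq1,
\]
with equality at $\varepsilon=0$. This is impossible, because $x$ is positive on $J$ and so the left-hand side is strictly convex in $\varepsilon$. Thus $s_k=0$ at the end of every interval of $\cJ$. This means $\nu=g^\cJ$, whence $m(\diag(g^\cJ);\cS_{t,p})\leq\ell$.
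\end{proof}

Now let $t\in(0,\infty)^n$ have an arbitrary sum, and put $\psi_t(\Delta)=\prod_j\mu_j^{t_j}$. For decreasing $t$ this function is superadditive on $\cM^\geq$ if and only if $\sum_jt_j\geq1$, see \cite[Prop.~5.11]{FKL}. The other weights are left open there, even for $n=2$. The next result settles the opposite order, and with it the case $n=2$. We do not know a criterion for non-monotone weights.

\begin{pro}\label{super}
Let $0<t_1\leq\dots\leq t_n$. Then $\psi_t$ is superadditive on $\cM^\geq$ if and only if
\begin{equation}\label{crit}
 \prod_{j=1}^n\bigl(1+t_{n-j+1}/t_j\bigr)^{t_j}\geq2 .
\end{equation}
\end{pro}

\begin{proof}
Put $t_j'=t_{n-j+1}$ and $q_j=t_j/(t_j+t_j')$. The $q_j$ increase, and $1-q_j=q_{n-j+1}$. For $Q=\diag(q)$ we get $\psi_t(Q)=\psi_t(I-Q)=\prod_jq_j^{t_j}$, so \eqref{crit} is necessary.

Assume \eqref{crit}. By continuity it suffices to consider positive definite $\Delta_1,\Delta_2$. Put $C=\Delta_1+\Delta_2$ and $X=C^{-1/2}\Delta_1C^{-1/2}$. Since $\psi_t=\prod_j\lambda_j^{t_j'}$ with $t'$ decreasing, \eqref{horn} gives $\psi_t(\Delta_1)\leq\psi_t(C)u$ and $\psi_t(\Delta_2)\leq\psi_t(C)v$, where
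\[
 u=\psi_t(X)=\prod_jx_j^{t_j},\qquad v=\psi_t(I-X)=\prod_j(1-x_j)^{t_j'}
\]
and $x_1\leq\dots\leq x_n$ are the eigenvalues of $X$. We show $u+v\leq1$.

In this proof logarithms are binary. Put $\eta(a,b)=(a+b)\log(a+b)-a\log a-b\log b$ and $h(q)=\eta(q,1-q)$. The maximum of $a\log x+b\log(1-x)$ on $(0,1)$ is $-\eta(a,b)$. With $\vartheta=u/(u+v)$ we obtain
\[
 \log(u+v)=h(\vartheta)+\vartheta\log u+(1-\vartheta)\log v\leq h(\vartheta)-\sum_j\eta\bigl(\vartheta t_j,(1-\vartheta)t_j'\bigr).
\]
Write $q*\vartheta=q(1-\vartheta)+(1-q)\vartheta$. The summands with indices $j$ and $n-j+1$ add up to
\[
 (t_j+t_j')\bigl(h(\vartheta)+h(q_j)-h(q_j*\vartheta)\bigr).
\]
A lemma of Wyner and Ziv \cite{WZ}, known as Mrs.~Gerber's lemma, says that $h(q*\vartheta)$ is a convex function of $h(\vartheta)\in[0,1]$ for fixed $q$. Its values at $0$ and $1$ are $h(q)$ and $1$. Hence $h(\vartheta)+h(q)-h(q*\vartheta)\geq h(\vartheta)h(q)$, and
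\[
 \log(u+v)\leq h(\vartheta)\Bigl(1-\frac12\sum_j(t_j+t_j')h(q_j)\Bigr)=h(\vartheta)\Bigl(1+\sum_jt_j\log q_j\Bigr)\leq0
\]
by \eqref{crit}.
\end{proof}

\section{Prediction from the eigenvalues of the spectral density}

Let $X(s)=(x_1(s),\dots,x_n(s))^\top$, $s\in\mathbb Z$, be a stationary sequence with spectral measure $M$, so that $(x_j(s),x_k(0))=\int e^{is\theta}\,\mathrm dM_{jk}$. Then $\Delta(\cO;M)$ is the Gram matrix of the errors made by projecting $x_1(0),\dots,x_n(0)$ onto the closed span of all $x_k(s)$, $s\in\cO$. For $\cO=-\mathbb N$ we call this span the past and write $\Delta(M)$. We identify a density $W$ with the measure $W\mathrm dL$.

The error matrix of a block diagonal density is the direct sum of the error matrices of its blocks. Next, put $z=e^{-i\theta}$ and suppose that $R=\sum_kR_kz^k$ and $R^{-1}$ are both matrix polynomials in $z$. The sequence $\sum_kR_kX(s-k)$ has the spectral measure $R\,\mathrm dM\,R^*$ and the same past as $X$. Therefore
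\begin{equation}\label{filter}
 \Delta(R\,\mathrm dM\,R^*)=R_0\,\Delta(M)\,R_0^* .
\end{equation}

\begin{thm}\label{range}
Let $w_1\geq\dots\geq w_n\geq0$ be integrable and $\gamma_j=G(w_j)$. Then
\[
 \{\Delta(M):M\in\mathfrak M(w)\}=\cK(\gamma),
\]
and every element of $\cK(\gamma)$ comes from an absolutely continuous $M$. If $\gamma_n>0$ and $M\in\mathfrak M(w)$, then $\lambda(\Delta(M))=\gamma$ if and only if $W=U\diag(w_1,\dots,w_n)U^*$ almost everywhere with a constant $U\in\cU$.
\end{thm}

Call a tuple of measurable functions a \emph{shuffle} of another one if at every point its values are a permutation of the values of the other.

\begin{lem}\label{shuffle}
\begin{itemize}
\item[(i)] If $\gamma_q>0$ and $(\nu_1,\dots,\nu_q)\plog(\gamma_1,\dots,\gamma_q)$, then $(w_1,\dots,w_q)$ has a shuffle $(v_1,\dots,v_q)$ with $G(v_j)=\nu_j$ for all $j$.
\item[(ii)] If $\gamma_n=0$ and $0\leq q<n$, then $(w_{q+1},\dots,w_n)$ has a shuffle $(v_{q+1},\dots,v_n)$ with $G(v_j)=0$ for all $j$.
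\end{itemize}
\end{lem}

\begin{proof}
(i) By Rado's theorem $\log\nu_j=\sum_\tau c_\tau\log\gamma_{\tau(j)}$, where $\tau$ runs through the permutations of $\{1,\dots,q\}$, $c_\tau\geq0$ and $\sum_\tau c_\tau=1$. The functions $\log w_j$, $j\leq q$, are integrable. Lyapunov's theorem \cite[Thm.~5.5]{Ru} states that a finite non-atomic $\mathbb R^q$-valued measure has convex range. Applied repeatedly, it yields a measurable partition $(E_\tau)$ of $[0,2\pi)$ with $\int_{E_\tau}\log w_j\dL=c_\tau\log\gamma_j$ for all $\tau$ and $j\leq q$. Put $v_j=w_{\tau(j)}$ on $E_\tau$.

(ii) Cut each of the sets $\{w_n=0\}$ and $\{2^k\leq w_n<2^{k+1}\}$, $k\in\mathbb Z$, into parts of equal measure numbered $q+1,\dots,n$. Let $E_j$ be the union of the parts numbered $j$. Since $\int\log w_n\dL=-\infty$, the integral over each $E_j$ is $-\infty$ as well. On $E_j$ interchange $w_j$ and $w_n$. Then $v_j=w_n$ on $E_j$ and $v_j\leq w_1$ everywhere, so $G(v_j)=0$.
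\end{proof}

\begin{proof}[Proof of Theorem \ref{range}]
\emph{Necessity.} Let $M\in\mathfrak M(w)$. By \eqref{filter} with a constant unitary $R$ we may assume $\Delta(M)=\diag(\lambda)$. Let $W_k$ be the leading $k\times k$ block of $W$. The past of the first $k$ components of $X$ is contained in the past of $X$. So the error matrix of this $k$-variate sequence dominates $\diag(\lambda_1,\dots,\lambda_k)$. Theorem \ref{HL} in dimension $k$ and Cauchy's interlacing inequalities $\lambda_j(W_k)\leq w_j$ give
\begin{equation}\label{chain}
 \lambda_1\cdots\lambda_k\leq G(\det W_k)\leq G(w_1\cdots w_k)=\gamma_1\cdots\gamma_k ,
\end{equation}
with equality for $k=n$. Thus $\Delta(M)\in\cK(\gamma)$.

\emph{The case of equality.} Suppose in addition that $\lambda=\gamma$ and $\gamma_n>0$. Then \eqref{chain} forces $\det W_k=w_1\cdots w_k$ almost everywhere, so $W_k$ has the eigenvalues $w_1,\dots,w_k$. Comparing the traces of $W_k$ and $W_{k-1}$ shows that the diagonal of $W$ is $(w_1,\dots,w_n)$. Since $\tr W^2=\sum_jw_j^2$, all other entries vanish. Conversely, if $W=\diag(w)$, then $\Delta(M)\geq\Delta(W)=\diag(\gamma)$. Both matrices have the same positive determinant, so they coincide.

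\emph{Sufficiency.} By \eqref{filter} it is enough to realize $\diag(\lambda)$ for $\lambda\plog\gamma$. If $\gamma_n>0$, take $W=\diag(v_1,\dots,v_n)$ from Lemma \ref{shuffle}(i) with $\nu=\lambda$.

Let $\gamma_n=0$. The number $q$ of positive $\lambda_j$ is then less than $n$. Choose $v_{q+1},\dots,v_n$ by Lemma \ref{shuffle}(ii). If $q=0$, their diagonal matrix is the required density. Otherwise $\gamma_q>0$. Put $\nu_j=\max\{\lambda_j,\beta\}$ for $j\leq q$, where $\beta>0$ is chosen so that $\nu_1\cdots\nu_q=\gamma_1\cdots\gamma_q$. Let $k_0$ be the number of $\lambda_j$ exceeding $\beta$. The sums $\sum_{j\leq k}\log(\gamma_j/\nu_j)$ are non-negative for $0\leq k\leq k_0$, concave in $k$ for $k_0\leq k\leq q$, and zero for $k=q$. Hence $\nu\plog(\gamma_1,\dots,\gamma_q)$, and Lemma \ref{shuffle}(i) provides $v_1,\dots,v_q$ with $G(v_j)=\nu_j$.

It remains to lower $\nu_j$ to $\lambda_j$. Put $c_j=(\lambda_j/\nu_j)^{1/2}\in(0,1]$ and $s_j=(1-c_j^2)^{1/2}$. Let $e_1,\dots,e_{q+1}$ be the standard basis of $\mathbb C^{q+1}$. For $j\leq q$ define a matrix polynomial $U_j$ by
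\[
 U_je_j=c_je_j+s_jze_{q+1},\qquad U_je_{q+1}=-s_je_j+c_jze_{q+1},
\]
the other basis vectors being fixed. It is unitary for $|z|=1$ and has determinant $z$. Let $U=U_q\cdots U_1$. For $j\leq q$,
\[
 Ue_j=c_je_j+s_jz\,U_q\cdots U_{j+1}e_{q+1},
\]
and the last vector lies in the span of $e_{j+1},\dots,e_{q+1}$. So the matrix polynomial $R$ with columns $Ue_1,\dots,Ue_q,e_{q+1}$ is lower triangular, and both its diagonal part and $R_0$ equal $\diag(c_1,\dots,c_q,1)$. In particular $R^{-1}$ is a polynomial. The columns of $R^{-1}U$ are $e_1,\dots,e_q$ and a polynomial vector whose last entry is $\det U/\det R=z^q/(c_1\cdots c_q)$.

Put $W'=U\diag(v_1,\dots,v_{q+1})U^*$. Take mutually orthogonal scalar stationary sequences $\xi_j$ with densities $v_j$, $j\leq q+1$, and filter them by $R^{-1}U$. The resulting sequence $(y_1,\dots,y_{q+1})^\top$ has the density $R^{-1}W'(R^{-1})^*$. Here $y_{q+1}(s)$ is a non-zero multiple of $\xi_{q+1}(s-q)$, and for $j\leq q$ the difference $y_j(s)-\xi_j(s)$ is a linear combination of values of $\xi_{q+1}$.

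Since $G(v_{q+1})=0$, every value of $\xi_{q+1}$ lies in the closed span of the preceding ones. Hence the past of $y$ is spanned by all values of $\xi_{q+1}$ together with the pasts of $\xi_1,\dots,\xi_q$. The error matrix of $y$ is therefore $\diag(\nu_1,\dots,\nu_q,0)$, and \eqref{filter} gives $\Delta(W')=\diag(\lambda_1,\dots,\lambda_q,0)$. The direct sum of $W'$ and $\diag(v_{q+2},\dots,v_n)$ belongs to $\mathfrak M(w)$ and has the error matrix $\diag(\lambda)$.
\end{proof}

We can now state the extension of Theorems \ref{HL} and \ref{FKL} announced in the introduction.

\begin{thm}\label{main}
Let $w$ and $\gamma$ be as in Theorem \ref{range}, let $\cA\subseteq\cM$ be non-empty, and put $\mathcal V=\{d(-\mathbb N;\cA;M):M\in\mathfrak M(w)\}$.
\begin{itemize}
\item[(i)] $\inf\mathcal V=\ell(\gamma;\cA)$, that is, \eqref{mainf} holds.
\item[(ii)] If $\gamma_n>0$, or if $\cA$ is weakly unitarily invariant, then $\mathcal V$ is a compact interval.
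\item[(iii)] If $\cA=\cS_\phi$ with $\phi$ as in Proposition \ref{mono}, for instance a unitarily invariant norm, then $\mathcal V$ is the interval \eqref{interval}.
\item[(iv)] If $\gamma_n>0$ and $\cA=\cS_{t,p}$ with positive weights and $p\in\mathbb R$, then $\min\mathcal V$ is given by Proposition \ref{left}.
\end{itemize}
\end{thm}

\begin{proof}
By Theorem \ref{range}, $\mathcal V$ is the image of $\cK(\gamma)$ under $\iota(\,\cdot\,;\cA)$. Apply Corollary \ref{ell} and Propositions \ref{mono} and \ref{left}.
\end{proof}

For example, the unit sphere of the trace norm gives $\mathcal V=[(\sum_j\gamma_j^{-1})^{-1},\bar\gamma/n]$ if $\gamma_n>0$. For $\phi=|\det|^{1/n}$ the interval shrinks to the Helson--Lowdenslager value $n\bar\gamma$.

\begin{rmk}
The error decreases when $\cO$ grows. So for $M\in\mathfrak M(w)$ we have $d(\cO;\cA;M)\geq\inf\mathcal V$ if $\cO\subseteq-\mathbb N$, and $d(\cO;\cA;M)\leq\sup\mathcal V$ if $\cO\supseteq-\mathbb N$. If $\cO$ differs from $-\mathbb N$ by a finite set, as in the problems of Pourahmadi and Nakazi listed in \cite{FKL}, no better bound in terms of $\gamma$ exists. To see this, realize a given $\Delta\in\cK(\gamma)$ by a density $W$ with the constant eigenvalues $\gamma_j$, and choose $k$ with $\cO\cap k\mathbb Z=-k\mathbb N$. For the density $W(k\theta)$, values at times incongruent modulo $k$ are orthogonal, and the subsequence indexed by $k\mathbb Z$ has the density $W$. Its error matrix for $\cO$ is therefore $\Delta$.
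\end{rmk}

Finally we determine, among all observation sets, when the eigenvalues of the density give an exact formula.

\begin{thm}\label{rigid}
Let $n\geq2$, and let $\cO\subseteq\mathbb Z\setminus\{0\}$ and $\cA\subseteq\cM$ be non-empty with $0\notin\overline{\cA}$. The following are equivalent.
\begin{itemize}
\item[(i)] $d(\cO;\cA;W)=d(\cO;\cA;W')$ whenever $W,W'$ are bounded densities with bounded inverses and with the same eigenvalues almost everywhere.
\item[(ii)] There is a $C>0$ such that one of the following holds for all invertible $\Delta\in\cM^\geq$:
\begin{itemize}
\item[(a)] $\cO=-\mathbb N$ or $\cO=\mathbb N$, and $\iota(\Delta;\cA)=C(\det\Delta)^{1/n}$;
\item[(b)] $\cO=\mathbb Z\setminus\{0\}$, and $\iota(\Delta;\cA)=C/\tr(\Delta^{-1})$.
\end{itemize}
\end{itemize}
\end{thm}

Case (a) occurs for the set $\det A=1$ and case (b) for the hyperplane $\tr A=1$, cf.~\cite[Ex.~2.8]{FKL}.

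\begin{proof}
Assertion (ii) implies (i) by Theorem \ref{HL}, time reversal, and the matrix form $\Delta(\mathbb Z\setminus\{0\};W)=(\int W^{-1}\dL)^{-1}$ of Kolmogorov's formula, cf.~\cite[Ch.~II]{R}. Assume (i).

\emph{Step 1: the infimum is a power mean.} A constant density is its own error matrix. Hence on invertible matrices $\iota(\,\cdot\,;\cA)$ is a symmetric, positively homogeneous function $F$ of the eigenvalues. As $0\notin\overline{\cA}$, we have $F(1,\dots,1)>0$. Fix $k\in\mathbb N$, and let $\epsilon_\pm$ be $1$ if $\pm k\in\cO$ and $0$ otherwise. Put $r=1-\epsilon_+-\epsilon_-$.

Let $\alpha>\beta>0$, $a\in[\beta,\alpha]$, $c=\alpha+\beta-a$ and $b=(ac-\alpha\beta)^{1/2}$. For positive $y_3,\dots,y_n$ the density
\[
 W(\theta)=\begin{pmatrix}a&be^{ik\theta}\\ be^{-ik\theta}&c\end{pmatrix}\oplus\diag(y_3,\dots,y_n)
\]
has the constant eigenvalues $\alpha,\beta,y_3,\dots,y_n$. The only non-orthogonal pairs of distinct elements of its sequence are $x_1(s),x_2(s+k)$, with inner product $b$. So
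\[
 \Delta(\cO;W)=\diag(a-\epsilon_+b^2/c,\ c-\epsilon_-b^2/a,\ y_3,\dots,y_n).
\]
For $(\epsilon_+,\epsilon_-)=(0,0),(1,0),(0,1),(1,1)$ the first two entries are, respectively,
\[
 (a,c),\qquad(\alpha\beta/c,\,c),\qquad(a,\,\alpha\beta/a),\qquad(\alpha\beta/c,\,\alpha\beta/a).
\]
In each case this pair has the same power mean of order $r$ as $(\alpha,\beta)$, and its second entry runs through $[\beta,\alpha]$ as $a$ does. By (i), replacing $(\alpha,\beta)$ by such a pair does not change $F$.

A non-constant positive vector $y$ has one entry above and one below its unweighted power mean $[y]_r$ of order $r$. A replacement of the above kind makes one of them equal to $[y]_r$ and preserves this mean. After at most $n$ replacements the vector is constant. Thus $F(y)=F(1,\dots,1)\,[y]_r$.

For $n\geq2$ the three means are different functions, so $r$ does not depend on $k$. The value $r=1$ would mean $\cO=\emptyset$, and $r=-1$ gives (b). From now on let $r=0$. Then $\iota(\Delta;\cA)=C(\det\Delta)^{1/n}$, and $\cO$ contains exactly one of $k,-k$ for every $k\in\mathbb N$.

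\emph{Step 2: Szeg\H o's formula holds for $\cO$.} For a scalar density $v$ that is bounded and bounded away from zero put $\delta(v)=\Delta(\cO;v)$. The functional $\delta$ is increasing, positively homogeneous and invariant under rotations of the circle, and $\delta(1)=1$. If at every point one of $v,v'$ equals $1$, then $\diag(v,v',1,\dots,1)$ and $\diag(vv',1,\dots,1)$ have the same eigenvalues. So $\delta(vv')=\delta(v)\delta(v')$ by (i).

Divide the circle into $N$ equal arcs. A constant $\beta>0$ is the product of $N$ rotations of the function that equals $\beta$ on one arc and $1$ elsewhere. Hence $\delta$ has the value $\beta^{1/N}$ at this function. It follows that $\delta(v)=G(v)$ for every positive $v$ that is constant on each arc. By uniform approximation, monotonicity and homogeneity, $\delta(v)=G(v)$ for all positive continuous $v$ on the circle.

\emph{Step 3: $\cO$ is one-sided.} Suppose that $j,-k\in\cO$ with $j,k\in\mathbb N$, and let $P=e^{ij\theta}+e^{-ik\theta}$. For $|\zeta|<1/2$ put $v=|1-\zeta P|^{-2}$. Then $G(v)=\delta(v)\leq\int|1-\zeta P|^2v\dL=1$. So the harmonic function
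\[
 \zeta\mapsto\int\log|1-\zeta P|\dL=-\operatorname{Re}\sum_{l\geq1}\frac{\zeta^l}{l}\int P^l\dL
\]
is non-negative on the disc $|\zeta|<1/2$ and vanishes at $0$. By the minimum principle it vanishes identically, whence $\int P^l\dL=0$ for all $l\geq1$. But $\int P^{j+k}\dL=\binom{j+k}{k}$, a contradiction. Thus $\cO$ is contained in $\mathbb N$ or in $-\mathbb N$. By the last sentence of Step 1 it equals one of these sets, and (a) holds.
\end{proof}

\begin{thebibliography}{00}

\bibitem{BBBB}
Barlow, R.~E.; Bartholomew, D.~J.; Bremner, J.~M.; Brunk, H.~D.:
{\it Statistical Inference under Order Restrictions}.
Wiley, London, 1972.

\bibitem{Bh}
Bhatia, R.:
{\it Matrix Analysis}.
Springer, New York, 1997.

\bibitem{FKL}
Frank, M.; Klotz, L.; Lasarow, A.:
Extremal representations of functions of matrices and applications to multivariate prediction.
arXiv:2606.19359 (2026).

\bibitem{Ha}
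Halperin, I.:
Function spaces.
Canad. J. Math. 5 (1953), 273--288.

\bibitem{HL}
Helson, H.; Lowdenslager, D.:
Prediction theory and Fourier series in several variables.
Acta Math. 99 (1958), 165--202.

\bibitem{HiL}
Hiai, F.; Lim, Y.:
Log-majorizations for the (symplectic) eigenvalues of the Cartan barycenter.
arXiv:1710.00494 (2017).

\bibitem{Ho}
Horn, A.:
On the eigenvalues of a matrix with prescribed singular values.
Proc. Amer. Math. Soc. 5 (1954), 4--7.

\bibitem{JHL}
Jiang, Y.; Hager, W.~W.; Li, J.:
Tunable channel decomposition for MIMO communications using channel state information.
IEEE Trans. Signal Process. 54 (2006), 4405--4418.

\bibitem{Ma}
Maligranda, L.:
Weighted inequalities for monotone functions.
Collect. Math. 48 (1997), 687--700.

\bibitem{MOA}
Marshall, A.~W.; Olkin, I.; Arnold, B.~C.:
{\it Inequalities: Theory of Majorization and Its Applications}.
2nd edition, Springer, New York, 2011.

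\bibitem{R}
Rozanov, Yu.~A.:
{\it Stationary Random Processes}.
Holden-Day, San Francisco, 1967.

\bibitem{Ru}
Rudin, W.:
{\it Functional Analysis}.
2nd edition, McGraw-Hill, New York, 1991.

\bibitem{Sz}
Szabados, T.:
Factorization of a spectral density with smooth eigenvalues of a multidimensional stationary time series.
arXiv:2302.13388 (2023).

\bibitem{WM}
Wiener, N.; Masani, P.:
The prediction theory of multivariate stochastic processes, I.
Acta Math. 98 (1957), 111--150.

\bibitem{WZ}
Wyner, A.~D.; Ziv, J.:
A theorem on the entropy of certain binary sequences and applications, I.
IEEE Trans. Inform. Theory 19 (1973), 769--772.

\end{thebibliography}

\end{document}
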